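# Divergence of a smoothing Newton method on linear programs with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Sun and Zhou proved that, if the Newton matrices are nonsingular, every accumulation point of their smoothing Newton method solves the given box constrained variational inequality. They also proved that accumulation points exist if the box is bounded or the mapping is a uniform $P$-function. We show that the second result does not extend to linear programming. We treat a class of smoothing functions containing the neural networks and Chen-Harker-Kanzow-Smale functions. For every choice of the parameters, there is a nonempty open set of linear programs and starting points for which the iterates tend to infinity and the residual stays away from zero. These programs have two variables with lower and upper bounds, one equation, and a unique nondegenerate primal-dual solution. For the two named functions, and an initial smoothing vector with equal components and norm at most one, a least norm problem also defeats the nonmonotone line search. In contrast, if no variable has two finite bounds, the method solves every affine monotone problem with a nonempty bounded solution set, from every starting point. This last result fails for nonlinear strictly monotone complementarity problems.

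**Key words.** variational inequalities – smoothing Newton method – normal equation – linear programming – global convergence – counterexample

## 1. Introduction

Let $F:\Re^n\to\Re^n$ be continuously differentiable and let $X=\{y\mid a\le y\le b\}$, where $a<b$ and infinite bounds are allowed. The box constrained variational inequality (BVI) asks for $y^*\in X$ with

$$(y-y^*)^TF(y^*)\ge0\quad\text{for all }y\in X.\tag{1}$$

For $X=\Re^n_+$ this is the nonlinear complementarity problem (NCP). Given a density $\rho$ and $u\in\Re^n_{++}$, the Gabriel-Moré smoothing [6] of the projection onto $X$ is

$$p_i(u,x):=\int_{-\infty}^{\infty}\operatorname{mid}(a_i,b_i,x_i-u_is)\rho(s)\,ds .$$

Qi, Sun and Zhou [13] insert $p$ into Robinson's normal equation [14]. With $z=(u,x)$, they put

$$G(z):=F(p(z))+x-p(z),\qquad H(z):=(u,G(z)),\qquad\psi(z):=\|H(z)\|^2,\tag{2}$$

and apply to $H(z)=0$ a modified Newton method with a backtracking line search on $\psi$. They note that one can also replace $G$ by

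$$V(u,y):=y-p(u,y-F(y)).\tag{3}$$

The global convergence theorem of [13] concerns accumulation points. Their existence is proved when $X$ is bounded or $F$ is a uniform $P$-function [13, Theorems 6 and 7]. Neither case covers the optimality system of a linear program with an equality constraint.

Later work obtained bounded iterates by changing the method. Sun [15], H.-D. Qi [12], and Huang, Qi and Sun [8] gave modified algorithms whose iterates are bounded for classes of $P_0$ problems with nonempty bounded solution sets. Other smoothing methods keep the iterates near a path [2,7], and Dai, Diao, Liu and Zhang [5] recently proved polynomial complexity for a method of that kind. These results do not decide whether the original method needs to be changed.

We show that it does. Take the parameters used in [13] and either of the two smoothing functions of full support studied there. Then the method diverges, from a nonempty open set of starting points, on

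$$\min\ \xi_1\quad\text{subject to}\quad \xi_1+2\xi_2=0.001,\quad|\xi_1|\le\tfrac14,\quad|\xi_2|\le1 .\tag{4}$$

The multiplier starts large and tends to infinity in modulus. The primal iterates alternately approach two opposite corners of the box, both infeasible. Such examples exist for all parameters, persist under perturbation of the data of the program, and also exist for (3).

The two-sided bounds are essential. For affine monotone problems without them, and with a nonempty bounded solution set, we find a half-space that contains every full Newton step and meets every level set of $\psi$ in a bounded set. Consequently the same method solves (4) from every starting point once the upper bounds are given their own multipliers.

Powell [11], Wächter and Biegler [16], and Byrd, Marazzi and Nocedal [3] gave failures of line search Newton methods on nonlinear problems. Undamped nonsmooth Newton methods can cycle on $P$-matrix linear complementarity problems [1] and on quadratic knapsack problems [4]. The distinction between one-sided and two-sided bounds also appears in [4]. Mascarenhas [9] showed that affine scaling with long steps can fail on a linear program. We know of no earlier example in which the method of [13] diverges on a monotone problem with a unique regular solution.

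Section 2 states the algorithm and some estimates for smoothing functions. Section 3 constructs the linear programs, and Sect. 4 treats the nonmonotone line search. Section 5 proves convergence for one-sided bounds, and Sect. 6 shows that this result needs $F$ to be affine. Section 7 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and arithmetic is exact. Positive (semi)definite matrices need not be symmetric. We call a solution $y^*$ *regular* if $F_i(y^*)\ne0$ whenever $y_i^*$ is at a bound, and the principal submatrix of $F'(y^*)$ on the other indices is nonsingular. This is a special case of the R-regularity used in [13].

## 2. Some preliminaries

**Assumption 1.** *The density $\rho$ is even, continuous, positive and nonincreasing on $[0,\infty)$, and $\rho(s)=O(s^{-3})$ as $s\to\infty$. For some $\nu\in[3,\infty]$,*

$$\lim_{s\to\infty}\rho(ts)/\rho(s)=t^{-\nu}\quad\text{for all }t>1\qquad(t^{-\infty}:=0).$$

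The Chen-Harker-Kanzow-Smale (CHKS) density $2(s^2+4)^{-3/2}$ has $\nu=3$. The neural networks density $e^{-s}(1+e^{-s})^{-2}$ and the normal density have $\nu=\infty$. By monotonicity of $\rho$,

$$s\to\infty,\quad s'/s\to t>1\quad\Longrightarrow\quad\rho(s')/\rho(s)\to t^{-\nu}.\tag{5}$$

The parameters of the method are $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$ and $\bar u\in\Re^n_{++}$, with $\gamma\|\bar u\|<1$. Put $\bar\sigma:=\sigma(1-\gamma\|\bar u\|)$ and $\beta(z):=\gamma\min\{1,\psi(z)\}$.

**Algorithm 1** [13].

*Step 0.* Choose $x^0\in\Re^n$. Set $z^0:=(\bar u,x^0)$ and $k:=0$.

*Step 1.* Obtain $\Delta z^k=(\Delta u^k,\Delta x^k)$ from

$$\Delta u^k=\beta(z^k)\bar u-u^k,\qquad G(z^k)+G'(z^k)\Delta z^k=0.\tag{6}$$

*Step 2.* Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with

$$\psi(z^k+\alpha\Delta z^k)\le(1-2\bar\sigma\alpha)\psi(z^k).\tag{7}$$

*Step 3.* Set $z^{k+1}:=z^k+\alpha_k\Delta z^k$, increase $k$ by one and return to Step 1.

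All iterates and trial points satisfy $0<u\le\bar u$. We have therefore omitted the stopping test $H(z^k)=0$, which is never met.

For $u>0$ the mapping $p$ is continuously differentiable, with

$$D_i:=\frac{\partial p_i}{\partial x_i}=\int_{(x_i-b_i)/u_i}^{(x_i-a_i)/u_i}\rho(s)\,ds,\qquad E_i:=\frac{\partial p_i}{\partial u_i}=-\int_{(x_i-b_i)/u_i}^{(x_i-a_i)/u_i}s\rho(s)\,ds.\tag{8}$$

We write $D,E$ for the corresponding diagonal matrices. Under Assumption 1, a free variable has $p_i=x_i$, and every other variable has $0<D_i<1$.

**Proposition 1** [13, Theorems 3, 4 and 9]. *Suppose that Assumption 1 holds and that $H'(z)$ is nonsingular whenever $u>0$. Then Algorithm 1 generates an infinite sequence whose accumulation points are zeros of $H$. Suppose also that $\rho$ is the CHKS or neural networks density, that $F'$ is locally Lipschitz, and that some accumulation point corresponds to a regular solution. Then the sequence converges quadratically to that point.*

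**Lemma 1.** *Suppose that Assumption 1 holds. The following statements hold uniformly for $0<u_i\le\bar u_i$.*

*(i) Let $[a_i,b_i]=[-l_i,l_i]$, with $l_i$ in a bounded set. As $|x_i|\to\infty$,*

$$p_i=l_i\operatorname{sgn}x_i+O(|x_i|^{-1}),\qquad E_i=O(|x_i|^{-1}),\qquad D_i=\frac{2l_i}{u_i}\,\rho\Big(\frac{|x_i|+O(1)}{u_i}\Big)=O(|x_i|^{-3}).$$

*(ii) Let $a_i=0$ and $b_i=\infty$. Then $p_i>\max\{0,x_i\}$ and $p_i=D_ix_i+E_iu_i$. As $x_i\to+\infty$, we have $1-D_i=O(x_i^{-2})$, and both $E_i$ and $p_i-x_i$ are $O(x_i^{-1})$.*

*(iii) In case (ii) there is a constant $C_0$, depending only on $\rho$ and $\bar u$, such that for all $x'\in\Re$ and $u'\in[0,\bar u_i]$ the number $y':=D_ix'+E_iu'$ satisfies $y'(y'-x')\le C_0$.*

*Proof.* There is a constant $C$ with $\int_R^\infty\rho\le CR^{-2}$ and $\int_R^\infty s\rho(s)\,ds\le C/R$ for all $R>0$. Parts (i) and (ii) follow from these bounds, (8), the mean value theorem for integrals, and the fact that $\rho$ is positive and even.

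For (iii), let $T:=\min\{D_i,1-D_i\}=\int_{|x_i|/u_i}^\infty\rho$. For every $R>0$,

$$0\le E_i=\int_{|x_i|/u_i}^\infty s\rho(s)\,ds\le RT+C/R .$$

Taking $R=T^{-1/2}$ gives $E_i^2\le2(1+C)^2D_i(1-D_i)$. Since $(1-D_i)y'+D_i(y'-x')=E_iu'$, we also have $4D_i(1-D_i)\,y'(y'-x')\le(E_iu')^2$. These two inequalities prove (iii). □

## 3. Divergence on linear programs

Let $m\ge2$ and consider

$$\min\ c^T\xi\quad\text{subject to}\quad g^T\xi=r,\quad-l\le\xi\le l,\tag{9}$$

where $g,l\in\Re^m_{++}$ and $|r|<g^Tl$. The corners $\pm l$ are infeasible. The optimality system is the monotone BVI with

$$n=m+1,\qquad X=[-l,l]\times\Re,\qquad F(\xi,\lambda)=(c-\lambda g,\ g^T\xi-r).$$

Assumption 1 is in force throughout this section.

Write $x=(\tilde x,\lambda)$ and $p(z)=(\xi,\lambda)$. We use $w:=\tilde x+c-\lambda g$ and $\lambda$ as coordinates, so that $G=(w-\xi,\ g^T\xi-r)$. For the formulation (3), write the iterate as $y=(w,\lambda)$. Then $V=(w-\xi,\ g^Tw-r)$, where $\xi$ is the same function of $(u,w,\lambda)$ as before. With $\chi=1$ for (2) and $\chi=0$ for (3), the merit function is

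$$\psi=\|u\|^2+\|w-\xi\|^2+\chi(g^T\xi-r)^2+(1-\chi)(g^Tw-r)^2.\tag{10}$$

In this section and the next, $D$ and $E\Delta u$ are restricted to the components of $\xi$. In both formulations the Newton equation reads

$$w+\Delta w=\xi+\Delta\xi,\qquad g^T(\xi+\Delta\xi)=r,\qquad\text{where }\ \Delta\xi:=D(\Delta w+\Delta\lambda\,g)+E\Delta u .$$

Put $K:=(I-D)^{-1}D$ and $\zeta:=(I-D)^{-1}[D(\xi-w)+E\Delta u]$. The unique solution is

$$\Delta\lambda=\frac{r-g^T\xi-g^T\zeta}{g^TKg},\qquad\Delta w=\xi-w+\Delta\lambda\,Kg+\zeta.\tag{11}$$

In particular, the Newton matrix is nonsingular whenever $u>0$.

For $\varepsilon=\pm1$, let $Q_\varepsilon(u,w)$ be the convex quadratic obtained from (10) by replacing $\xi$ with $\varepsilon l$. It approximates $\psi$ when $\varepsilon\lambda$ is large. The difference

$$h(w):=Q_+(u,w)-Q_-(u,w)=-4l^Tw-4\chi r\,g^Tl\tag{12}$$

is affine.

The idea of the construction is as follows. When $|\lambda|$ is large, all but extremely short steps reverse its sign. If the current quadratic is slightly larger than the other one, the line search accepts a step proportional to the gap. We arrange that this step reverses the order of the two quadratics, so that the situation repeats, and that the step lengths are summable.

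Fix reference data $(c,g,r,l)$ with $t_i:=g_i\bar u_1/(g_1\bar u_i)>1$ for $2\le i\le m$, and a point $w^*$ with $h(w^*)=0$. Put $\omega_1:=1$, $\omega_i:=t_i^{1-\nu}\in[0,1)$ for $i\ge2$, and

$$d_i:=\frac{\omega_il_i}{\sum_jg_j\omega_jl_j},\qquad v:=l-(g^Tl)d,\qquad Q^*:=Q_\pm(\bar u,w^*),\qquad\beta^*:=\gamma\min\{1,Q^*\}.$$

Thus $g^Td=1$ and $g^Tv=0$. Define

$$\Delta_\varepsilon:=\big(-(1-\beta^*)\bar u,\ \ \varepsilon v+rd-w^*\big).$$

**Lemma 2.** *Suppose that the data tend to the reference data, $(u,w)\to(\bar u,w^*)$ with $0<u\le\bar u$, and $\varepsilon\lambda\to\infty$. Then $(\Delta u,\Delta w)\to\Delta_\varepsilon$ and $-\varepsilon\Delta\lambda/\lambda^2\to\infty$.*

*Proof.* We have $\tilde x_i=g_i\lambda+O(1)$. Lemma 1(i) gives $\xi\to\varepsilon l$, $\zeta\to0$ and $g^TKg=O(|\lambda|^{-3})$. Hence $\psi\to Q^*$, which gives the limit of $\Delta u$. The numerator in (11) tends to $r-\varepsilon g^Tl$, which has sign $-\varepsilon$. This proves the claim about $\Delta\lambda$.

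By Lemma 1(i) and (5), $g_iK_i/(g_1K_1)\to\omega_il_i/l_1$. So $Kg/(g^TKg)\to d$, and (11) gives $\Delta w\to\varepsilon l-w^*+(r-\varepsilon g^Tl)d$. □

The iteration is governed by four constants, computed from the reference data:

$$\begin{aligned}A_\varepsilon&:=Q'_{-\varepsilon}(\bar u,w^*)\Delta_\varepsilon+2\bar\sigma Q^*\\&\ =2(w^*+\varepsilon l)^T(\varepsilon v+rd-w^*)-2(1-\chi)(g^Tw^*-r)^2-2(1-\beta^*)\|\bar u\|^2+2\bar\sigma Q^*,\\[1mm] B_\varepsilon&:=4\varepsilon l^T(\varepsilon v+rd-w^*)=4l^Tv+4\varepsilon r\,(l^Td+\chi g^Tl).\end{aligned}\tag{13}$$

We shall require

$$0<A_\varepsilon<\delta B_\varepsilon\quad\text{and}\quad\delta(B_\varepsilon-A_\varepsilon)<A_{-\varepsilon}\quad(\varepsilon=\pm1),\qquad B_+\ne B_- .\tag{14}$$

Given (14), fix $\eta>0$ so small that, for both signs,

$$\begin{gathered}A_\varepsilon\ge2\eta,\qquad B_\varepsilon-(A_\varepsilon+\eta)/\delta\ge2\eta,\\ \delta(B_\varepsilon-A_\varepsilon+2\eta)\le A_{-\varepsilon}-\eta,\qquad|B_+-B_-|\ge3\eta.\end{gathered}\tag{15}$$

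The *gap* of a point $(u,w,\lambda)$ is $e:=\varepsilon h(w)$, where $\varepsilon=\operatorname{sgn}\lambda$. For data within distance $\vartheta$ of the reference data, we call the point a *$\vartheta$-point* if

$$0<u\le\bar u,\qquad\|(u,w)-(\bar u,w^*)\|<\vartheta,\qquad0<e<\vartheta,\qquad e^2|\lambda|>1 .$$

**Lemma 3.** *Suppose that (14) holds and $\vartheta$ is sufficiently small. At every $\vartheta$-point the line search returns a step $\alpha$ with*

$$(A_\varepsilon-\eta)\alpha<e<(A_\varepsilon+\eta)\alpha/\delta.\tag{16}$$

*The next iterate has $-\varepsilon\lambda^+\ge2|\lambda|$. Its gap is $e^+=\tilde B\alpha-e$ for some $\tilde B$ with $|\tilde B-B_\varepsilon|\le\eta$, and*

$$\eta\alpha<e^+<(B_\varepsilon-A_\varepsilon+2\eta)\alpha,\qquad(e^+)^2|\lambda^+|>1.\tag{17}$$

*Proof.* All estimates below are uniform over $\vartheta$-points as $\vartheta\to0$. Since $|\lambda|>\vartheta^{-2}$, Lemma 2 applies.

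Let $c_1:=\delta/(\max\{A_+,A_-\}+\eta)$ and consider any $\alpha\in[c_1e,1]$. As $e|\lambda|>1/\vartheta$,

$$-\varepsilon(\lambda+\alpha\Delta\lambda)\ge c_1e\lambda^2-|\lambda|\ge(c_1/\vartheta-1)|\lambda|\ge2|\lambda|.\tag{18}$$

The vector $w+\alpha\Delta w$ is bounded and $1/|\lambda|<e^2$. By Lemma 1(i), $\xi$ equals $\varepsilon l+O(e^2)$ at the current point and $-\varepsilon l+O(e^2)$ at the trial point. Therefore

$$\begin{aligned}\psi(z)&=Q_{-\varepsilon}(u,w)+e+O(e^2),\\ \psi(z+\alpha\Delta z)&=Q_{-\varepsilon}(u+\alpha\Delta u,w+\alpha\Delta w)+O(e^2).\end{aligned}$$

Expanding the convex quadratic $Q_{-\varepsilon}$ gives

$$\psi(z+\alpha\Delta z)-(1-2\bar\sigma\alpha)\psi(z)=-e+(A_\varepsilon+o(1))\alpha+\kappa\alpha^2+O(e^2),\tag{19}$$

where $0\le\kappa=O(1)$. Note that $e^2=o(\alpha)$.

If $e/(A_\varepsilon-\eta)\le\alpha\le1$, then (19) is at least $(\eta-o(1))\alpha$, so $\alpha$ fails (7). If $c_1e\le\alpha\le e/(A_\varepsilon+\eta)$, then (19) is at most $(-\eta+o(1))\alpha$, so $\alpha$ passes (7). The second range contains a power of $\delta$ larger than $\delta e/(A_\varepsilon+\eta)$. This proves (16), and (18) applies to the accepted step.

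By (12), $e^+=-\varepsilon h(w+\alpha\Delta w)=\tilde B\alpha-e$ with $\tilde B=4\varepsilon l^T\Delta w=B_\varepsilon+o(1)$. The bounds on $e^+$ now follow from (15) and (16). Finally, $e^+>\eta c_1e$, so (18) gives $(e^+)^2|\lambda^+|>(\eta c_1)^2(c_1/\vartheta-1)>1$. □

**Proposition 2.** *Suppose that (14) holds. There is an open set of pairs of data and starting points, containing a pair with the reference data, on which Algorithm 1 generates an infinite sequence with*

$$(-1)^k\lambda_k\ge2^k,\qquad\xi^k-(-1)^kl\to0,\qquad\inf_k\psi(z^k)>0.\tag{20}$$

*Proof.* Fix $\vartheta<\min\{1,\|\bar u\|/2\}$ as in Lemma 3, and let $\vartheta'\in(0,\vartheta)$ be chosen below. Consider the pairs whose data are at distance less than $\vartheta$ from the reference data and which satisfy

$$\|w^0-w^*\|<\vartheta/2,\qquad0<h(w^0)<\vartheta',\qquad\lambda_0>h(w^0)^{-2}.$$

They form an open set. It contains the reference data together with $w^0=w^*-tl$, for small $t>0$ and large $\lambda_0$.

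We show by induction that every iterate is a $\vartheta$-point. Suppose that $z^0,\dots,z^k$ are. For $j<k$, with $\varepsilon=(-1)^j$, (15)–(17) give

$$\alpha_{j+1}<\frac{e_{j+1}}{A_{-\varepsilon}-\eta}<\frac{B_\varepsilon-A_\varepsilon+2\eta}{A_{-\varepsilon}-\eta}\,\alpha_j\le\frac{\alpha_j}{\delta}.$$

Both steps are powers of $\delta$, so $\alpha_{j+1}\le\alpha_j$.

Next we bound how often a step length can repeat. Put $C_1:=\max\{B_+,B_-\}+\eta$. For $j\le k$, the gaps $e_j$ and $e_{j+1}$ are positive and their sum is $\tilde B_j\alpha_j\le C_1\alpha_j$. Suppose that $\alpha_j=\dots=\alpha_{j+2s-1}=\alpha$, with $s\ge1$ and all indices at most $k$. Then

$$e_{j+2s}-e_j=\alpha\sum_{i=0}^{s-1}\big(\tilde B_{j+2i+1}-\tilde B_{j+2i}\big).$$

By (15), the terms of the sum have the same sign and modulus at least $\eta$. The left side has modulus at most $C_1\alpha$, so $s\le C_1/\eta$. Each power of $\delta$ therefore occurs at most $N:=2C_1/\eta+2$ times. Since $\alpha_0<e_0/\eta$,

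$$\sum_{j=0}^k\alpha_j\le\frac{N\vartheta'}{\eta(1-\delta)},\qquad e_{k+1}\le\frac{C_1\vartheta'}{\eta}.$$

The directions $(\Delta u,\Delta w)$ are uniformly bounded at $\vartheta$-points. So if $\vartheta'$ is small enough, independently of $k$, then $\|(u^{k+1},w^{k+1})-(\bar u,w^*)\|<\vartheta$ and $e_{k+1}<\vartheta$. By (17), $z^{k+1}$ is a $\vartheta$-point.

The first two claims in (20) now follow from Lemmas 3 and 1(i). The third follows from $\psi(z^k)\ge\|u^k\|^2\ge\|\bar u\|^2/4$. □

**Theorem 1.** *Suppose that Assumption 1 holds. Let $m\ge2$, and let $\delta,\sigma,\gamma,\bar u$ be any parameters of Algorithm 1. There is a nonempty open set of tuples $(c,g,r,l,x^0)$ for which*

*(i) the optimality system of (9) has exactly one solution, and this solution is regular;*

*(ii) the Newton matrix is nonsingular at every point with $u>0$;*

*(iii) Algorithm 1 generates an infinite sequence satisfying (20), which therefore has no accumulation point.*

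*The same statement holds when $G$ is replaced by $V$.*

*Proof.* Number the variables so that $\bar u_1\ge\bar u_i$ for $i\le m$. Take

$$g=(1,2,\dots,2),\qquad l=\tau(1,4,\dots,4),\qquad\tau>0,$$

and any $c$. Then $t_i\ge2$ for $i\ge2$. With $\Omega:=\omega_2+\dots+\omega_m<m-1$, direct computation gives

$$l^Tv=\frac{8\tau^2(m-1-\Omega)}{1+8\Omega}>0 .$$

First let $r=0$ and $w^*=0$. The constants (13) are then independent of $\varepsilon$:

$$B=4l^Tv,\qquad A=2l^Tv-2(1-\beta^*)\|\bar u\|^2+2\bar\sigma Q^*,$$

where $Q^*=\|\bar u\|^2+\|l\|^2+\chi(g^Tl)^2$. As $\tau\to0$, $\beta^*$ tends to $\gamma\min\{1,\|\bar u\|^2\}\le\gamma\|\bar u\|$. The limit of $A$ is therefore at most

$$-2(1-\sigma)(1-\gamma\|\bar u\|)\|\bar u\|^2<0,$$

and $A/B\to-\infty$. As $\tau\to\infty$, we have $\liminf A/B\ge1/2>\delta/(1+\delta)$. By continuity, some $\tau$ satisfies

$$\frac{\delta}{1+\delta}<\frac AB<\delta.\tag{21}$$

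This gives all of (14) except $B_+\ne B_-$.

Now take a small $r\ne0$ and $w^*=-\chi r(g^Tl)\,l/\|l\|^2$. Then $h(w^*)=0$, the strict inequalities persist, and $B_+\ne B_-$ by (13). Proposition 2 gives a nonempty open set on which (iii) holds. Part (ii) was shown in (11).

For (i), intersect this set with the open dense set on which the ratios $c_i/g_i$ are distinct and no vertex of the box satisfies $g^T\xi=r$. Every optimal $\xi$ then has a component $\xi_j$ strictly between its bounds. This forces $\lambda=c_j/g_j$. All other reduced costs $c_i-\lambda g_i$ are nonzero, and they determine $\xi$. The principal submatrix of $F'$ on $\{j,n\}$ has determinant $g_j^2>0$. □

*Example 1.* The parameters in [13, Sect. 8] are, for $n=3$,

$$\delta=0.5,\qquad\sigma=0.5\times10^{-4},\qquad\bar u=(0.1,0.1,0.1),\qquad\gamma=0.2 .$$

For problem (4) in the formulation (2), take $w^*=(0,-0.00225)$. Then $h(w^*)=0$, $Q^*\approx6.155$ and $\beta^*=0.2$. Formula (13) gives the following values, rounded to three decimals.

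| Density | $d$ | $v$ | $A_+$ | $A_-$ | $B_+$ | $B_-$ |
|---|---|---|---|---|---|---|
| CHKS | $(1/3,1/3)$ | $(-1/2,1/4)$ | 0.207 | 0.198 | 0.511 | 0.489 |
| Neural networks | $(1,0)$ | $(-2,1)$ | 0.953 | 0.952 | 2.010 | 1.990 |

Both rows satisfy (14), so Proposition 2 applies to (4).

*Remark 1.* (i) The algorithm commutes with translations of the variables. Hence the failure also persists when the lower and upper bounds are perturbed independently.

(ii) For $m\ge3$ the box can be arbitrarily large compared with $\bar u$. Take any large $\tau$ and $r=0$, and move $w^*$ from $0$ along a ray orthogonal to $l$ and $v$. By (13), $B$ is unchanged and $A_+=A_-\to-\infty$. So (21) holds somewhere on the ray, and a small change of $r$ and $w^*$ again gives (14).

## 4. The nonmonotone line search

The experiments in [13] replace (7) by the two requirements

$$\psi(z')\le\mathcal W-2\bar\sigma\alpha\psi(z^k),\qquad u'\ge\beta(z')\bar u,\tag{22}$$

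where $z'=(u',x')=z^k+\alpha\Delta z^k$ and $\mathcal W\ge\psi(z^k)$. The proof of Theorem 1 uses the rejection of long steps, so it does not cover this rule. The next example does not need any step to be rejected.

Consider the least norm problem

$$\min\ \tfrac12\|\xi\|^2\quad\text{subject to}\quad S\xi=\binom07,\quad\xi\in[-1,1]^4,\qquad S:=\begin{pmatrix}1&2&2&0\\0&4&-4&1\end{pmatrix}.\tag{23}$$

Its optimality system has $X=[-1,1]^4\times\Re^2$ and

$$F(\xi,\lambda,\mu)=\Big(\xi-S^T\tbinom\lambda\mu,\ \ S\xi-\tbinom07\Big).$$

The unique solution is $\xi=(0,28,-28,7)/33$, $\lambda=0$, $\mu=7/33$. It is regular, and no bound is active.

**Theorem 2.** *Let $\rho$ be the CHKS or neural networks density. Suppose that $\bar u$ has equal components and $\|\bar u\|\le1$, and let $\delta,\sigma,\gamma$ be arbitrary. For (23), in the formulation (2), there is a nonempty open set of starting points with the following property. If every step length lies between the one given by Step 2 and $1$, then $\mu_k\to\infty$ and $\psi(z^k)\ge60$ for all $k$. This includes backtracking with (22), for any choice of the values $\mathcal W\ge\psi(z^k)$.*

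*Proof.* Write $x=(\tilde x,\lambda,\mu)$, $p(z)=(\xi,\lambda,\mu)$ and $w:=\tilde x-S^T(\lambda,\mu)^T$. Then $G=(w,\ S\xi-(0,7)^T)$. The Newton equation gives $\Delta w=-w$ and

$$SDS^T\binom{\Delta\lambda}{\Delta\mu}=\binom07-S\xi+S(Dw-E\Delta u).\tag{24}$$

The matrix $SDS^T$ is positive definite, so the direction always exists.

Let $\Theta(\mu):=\Gamma\mu^4$ for the CHKS density and $\Theta(\mu):=\exp(\Gamma\mu)$ for the neural networks density. Let $\mathcal R$ be the set of points at which $u$ has equal components and

$$\gamma\bar u\le u\le\bar u,\qquad\|w\|<1,\qquad\mu>\bar\mu,\qquad|\lambda|>\Theta(\mu).$$

We show that $\mathcal R$ is invariant if first $\Gamma$ and then $\bar\mu$ are chosen large. Below, $o(\cdot)$ refers to $\bar\mu\to\infty$, uniformly on $\mathcal R$. The positive constants $c,C$ may change from line to line but do not depend on $\Gamma$ or $\bar\mu$.

*The direction.* Let $\varepsilon=\operatorname{sgn}\lambda$. On $\mathcal R$ we have $\xi=(\varepsilon,\varepsilon,\varepsilon,1)+o(1)$. Thus $60\le\psi\le64$ and $\beta=\gamma$. By Lemma 1(i), the two densities satisfy, respectively,

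$$c|x_i|^{-3}\le D_i\le C|x_i|^{-3},\qquad\exp(-C|x_i|)\le D_i\le\exp(-c|x_i|).\tag{25}$$

Hence, for large $\Gamma$,

$$1/|\lambda|=o(D_4),\qquad D_1=O(|\lambda|^{-3}).\tag{26}$$

By (5), both $D_2/D_1$ and $D_3/D_1$ tend to $2^{-\nu}$. So $P:=D_1+4D_2+4D_3$ lies in $[D_1,3D_1]$, and

$$SDS^T=\begin{pmatrix}P&8(D_2-D_3)\\8(D_2-D_3)&D_4+16(D_2+D_3)\end{pmatrix}=(I+o(1))\begin{pmatrix}P&0\\0&D_4\end{pmatrix}.$$

It follows from (24) that

$$P\Delta\lambda=-5\varepsilon+o(1),\qquad D_4\Delta\mu=6+o(1).\tag{27}$$

Fix $\theta>0$ with $\exp(-7\theta/(\gamma\bar u_1))\ge0.95$. By (26) and (27), every $\alpha\in[\delta\theta D_4,1]$ produces a point with

$$-\varepsilon\lambda^+\ge\alpha/D_1\ge|\lambda|,\qquad\mu+5\delta\theta\le\mu^+\le\mu+7\alpha/D_4.\tag{28}$$

*A lower bound on the step.* Let $\alpha\in[\delta\theta D_4,\theta D_4]$. By Lemma 1(i), (26) and (28), both at the current point and at the trial point,

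$$\psi=\|u\|^2+\|w\|^2+25+(7-\xi_4)^2+o(\alpha).$$

The first two terms do not increase. The coordinate $x_4$ increases by $(6+o(1))\alpha/D_4\le7\theta$. Both densities satisfy $|\rho'|\le\rho$. So, for fixed $u$, the derivative $\partial p_4/\partial x_4$ stays at least $0.95D_4$ along this increase. The change of $u$ alters $\xi_4$ by only $o(\alpha)$.

Thus $\xi_4$ increases by at least $5.5\alpha$. As $\xi_4<1$, the merit function decreases by at least $(66-o(1))\alpha$, which exceeds $2\bar\sigma\alpha\psi$. So (7) holds throughout this range, and Step 2 returns a step of at least $\delta\theta D_4$. A step satisfying (7) also satisfies (22), because $u'\ge\gamma\bar u$.

*Invariance.* Take any $\alpha\in[\delta\theta D_4,1]$. The conditions on $u$, $w$ and $\mu$ are preserved. For the CHKS density, $\alpha\ge c\mu^{-3}$, and (25) and (28) give

$$(\mu^+)^4\le C(\mu^4+\alpha^4\mu^{12})\le C\alpha\mu^{12},\qquad|\lambda^+|\ge c\alpha|\lambda|^3\ge c\Gamma^3\alpha\mu^{12}.$$

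For the neural networks density, $\alpha\ge1/|\lambda|$ by (26), and they give

$$\mu^+\le\exp(C\mu),\qquad\ln|\lambda^+|\ge c|\lambda|\ge c\exp(\Gamma\mu).$$

In either case $|\lambda^+|>\Theta(\mu^+)$ once $\Gamma$ and then $\bar\mu$ are large.

Hence $\mathcal R$ is invariant, and $\mu_k\to\infty$ by (28). The set of $x^0$ with $(\bar u,x^0)\in\mathcal R$ is nonempty and open. □

## 5. Global convergence with one-sided bounds

The next proof compares the Newton point with a strictly feasible point, a standard device in path-following methods (see, e.g., [2,7]). The additional step is to shift the comparison point so that the resulting inequality becomes linear in the variable $x$ of the normal equation.

**Theorem 3.** *Suppose that Assumption 1 holds, that $F(y)=My+q$ with $M$ positive semidefinite, and that no variable has two finite bounds. Suppose that the solution set of (1) is nonempty and bounded. Then, for all parameters and every $x^0$,*

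*(i) $H'(z)$ is nonsingular whenever $u>0$;*

*(ii) any sequence with $z^0=(\bar u,x^0)$ and $z^{k+1}=z^k+\alpha_k\Delta z^k$, where $\Delta z^k$ solves (6) and $\alpha_k\in[0,1]$, is bounded provided that $\{\psi(z^k)\}$ is bounded;*

*(iii) Algorithm 1 generates a bounded sequence with $\psi(z^k)\to0$.*

*Proof.* Since $\rho$ is even, the algorithm commutes with translations and sign changes of the variables. We may therefore assume that $X=\{y\mid y_{\mathcal B}\ge0\}$ for an index set $\mathcal B$. Let $\mathcal F$ be the set of free indices. Let $y^*$ be a solution and $s^*:=My^*+q$. We use repeatedly that $y^TMy=0$ implies $M^Ty=-My$.

The solution set contains no line, so

$$My=0,\quad y_{\mathcal B}=0\quad\Longrightarrow\quad y=0.\tag{29}$$

Suppose that $(MD+I-D)x=0$. Then $0\le(Dx)^TM(Dx)=-\sum_iD_i(1-D_i)x_i^2$. Hence $x_{\mathcal B}=0$ and $Mx=0$, so $x=0$ by (29). This proves (i).

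*A strictly feasible point.* We claim that there are $y^\circ$ and $s^\circ=My^\circ+q$ with

$$y^\circ_{\mathcal B}>0,\qquad s^\circ_{\mathcal B}>0,\qquad s^\circ_{\mathcal F}=0.\tag{30}$$

Otherwise the nonempty affine set $\{(y_{\mathcal B},s_{\mathcal B})\mid s=My+q,\ s_{\mathcal F}=0\}$ misses the open positive orthant. Separation then gives vectors $d,e$, not both zero, with

$$d_{\mathcal B}\ge0,\qquad e_{\mathcal B}\ge0,\qquad e_{\mathcal F}=0,\qquad M^Td+e=0,\qquad q^Td\le0 .$$

In particular $d\ne0$. From $0\le d^TMd=-d^Te\le0$ we obtain $d^Te=0$ and $Md=e$. Also $d^Ts^*+e^Ty^*=q^Td\le0$, so both nonnegative terms on the left vanish. Then $y^*+td$ is a solution for all $t\ge0$, a contradiction.

*A half-space containing all Newton points.* Let $2v$ be the orthogonal projection of $y^\circ+s^\circ$ onto $\ker(M-I)$. Put $\hat y:=y^\circ-v$ and $\hat s:=s^\circ-v$. Then $\hat s=M\hat y+q$, and $\hat y+\hat s=(M-I)^Tf$ for some $f$. Define the affine function

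$$\Lambda(x):=-(\hat y+f)^Tx-f^Tq .$$

Since $\hat s-M^Tf=-(\hat y+f)$, we have for all $y,s\in\Re^n$

$$\Lambda(y-s)=\hat s^Ty+\hat y^Ts-f^T(My+q-s).\tag{31}$$

Let $z=(u,x)$ with $0<u\le\bar u$, and let $(u',x'):=z+\Delta z$ be the full Newton point. Put

$$y':=p(z)+D\Delta x+E\Delta u,\qquad s':=y'-x'.$$

Equation (6) says that $s'=My'+q$. By Lemma 1(ii), $y'=Dx'+Eu'$. Since $s'_{\mathcal F}=0$, Lemma 1(iii) gives $y'^Ts'\le nC_0$. Monotonicity gives $(y'-\hat y)^T(s'-\hat s)\ge0$. Together with (31), this yields

$$\Lambda(x')=\hat s^Ty'+\hat y^Ts'\le nC_0+\hat y^T\hat s=:C_2 .$$

Each $x^{k+1}$ is a convex combination of $x^k$ and its Newton point. Therefore

$$\Lambda(x^k)\le\max\{\Lambda(x^0),C_2\}\quad\text{for all }k.\tag{32}$$

*Boundedness.* Put $y^k:=p(z^k)$ and $s^k:=y^k-x^k$. By hypothesis, $G(z^k)=My^k+q-s^k$ is bounded. By Lemma 1,

$$y^k_{\mathcal B}>0,\qquad s^k_{\mathcal B}>0,\qquad s^k_{\mathcal F}=0,\qquad0\le(y^k)^Ts^k\le nC_0 .$$

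Suppose that $(y^k,s^k)$ is unbounded. Normalize a subsequence that tends to infinity and pass to a limit $(\bar y,\bar s)\ne0$. Using (31) and (32), we obtain

$$\bar s=M\bar y,\quad\bar y_{\mathcal B}\ge0,\quad\bar s_{\mathcal B}\ge0,\quad\bar s_{\mathcal F}=0,\quad\bar y^T\bar s=0,\quad\hat s^T\bar y+\hat y^T\bar s\le0 .$$

Thus $M^T\bar y=-\bar s$, and $v^T\bar y=(Mv)^T\bar y=-v^T\bar s$. The last inequality above becomes $(s^\circ)^T\bar y+(y^\circ)^T\bar s\le0$. By (30), $\bar y_{\mathcal B}=0$ and $\bar s=0$. Then $\bar y=0$ by (29), a contradiction. This proves (ii).

For Algorithm 1 the values $\psi(z^k)$ decrease. So (iii) follows from (i), (ii) and Proposition 1. □

**Corollary 1.** *Let (9) be one of the programs of Theorem 1. Write its optimality system with*

$$X=\{(\xi,\lambda,\pi)\mid\xi\ge-l,\ \pi\ge0\},\qquad F(\xi,\lambda,\pi)=(c-\lambda g+\pi,\ g^T\xi-r,\ l-\xi).$$

*Under Assumption 1, Algorithm 1 converges to the unique zero of $H$, for all parameters and every starting point. For the CHKS and neural networks densities the convergence is quadratic.*

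*Proof.* The matrix $F'$ is skew-symmetric. By Theorem 1(i), the solution is unique and strictly complementary. It is regular, since a null vector of the relevant principal submatrix would produce further solutions. Apply Theorem 3 and Proposition 1. □

## 6. Nonlinear complementarity problems

To show that Theorem 3 needs an affine mapping, we prescribe the iterates first and fit the mapping to them afterwards. Mascarenhas [10] used this approach for unconstrained minimization. The resulting problem satisfies the $P$-matrix hypothesis of [13, Theorem 5].

**Theorem 4.** *Suppose that Assumption 1 holds, let $X=\Re^2_+$, and fix any parameters of Algorithm 1. There are a $C^\infty$ mapping $F$ and a starting point such that $F'(y)$ is positive definite for all $y$, the NCP has a unique solution, which is regular, and the iterates satisfy $\|x^k\|\to\infty$ and $\psi(z^k)\ge1/2$.*

*Proof.* Start from

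$$F^0(y):=\tfrac12(y_1-y_2)\binom1{-1}+\tfrac14\tanh(y_1+y_2-1)\binom11 .$$

Its Jacobian is positive definite, and $F^0(1/2,1/2)=0$. With $y=p(z)$ and $s=y-x$, its merit function is $\psi^0(z)=\frac12(x_1-x_2)^2+\Psi(z)$, where

$$\Psi(z):=\|u\|^2+\tfrac12\big[\tfrac12\tanh(y_1+y_2-1)-s_1-s_2\big]^2 .$$

For $x_1,x_2\ge k/2$ and $0<u\le\bar u$, Lemma 1(ii) shows that $\Psi$ and $\nabla_u\Psi$ are $O(1)$ and that $\nabla_x\Psi=O(k^{-2})$.

Number the iterates from a large index $k_0$. Let $\alpha_k$ be the power of $\delta$ in $(\delta k^{-3/2},k^{-3/2}]$, and put

$$\ell_k:=(-1)^k(1+k^{-1/4})^{1/2},\qquad x^k:=(k+\ell_k/2,\ k-\ell_k/2),$$

$$u^{k_0}:=\bar u,\qquad u^{k+1}:=(1-\alpha_k)u^k+\alpha_k\gamma\min\{1,\psi^0(z^k)\}\bar u .$$

Let $\Delta z^k:=(z^{k+1}-z^k)/\alpha_k$. The values $\psi^0(z^k)$ are bounded and at least $1/2$.

*The line search selects $\alpha_k$.* We have

$$\psi^0(z^k)-\psi^0(z^{k+1})=\tfrac18k^{-5/4}+O(k^{-3/2}).$$

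So $\alpha_k$ passes (7) if $k_0$ is large. A longer trial step $t\alpha_k\le1$ has $t\ge1/\delta$ and gives $|x_1-x_2|\ge2t-1$. If $t$ exceeds a suitable constant, $\frac12(x_1-x_2)^2$ alone exceeds $\psi^0(z^k)+1$. For the remaining $t$, $\Psi$ changes by $o(1)$, while $(2t-1)^2\ge(2/\delta-1)^2>1$ and $\ell_k^2\to1$.

Hence there is $\eta>0$, independent of $k$, such that every longer trial step increases $\sqrt{\psi^0}$ by at least $\eta$. The line search along $\Delta z^k$ therefore selects $\alpha_k$ for every $F$ that agrees with $F^0$ at the points $y^k:=p(z^k)$ and satisfies $\sup\|F-F^0\|<\eta$.

*The prescribed direction can be made the Newton direction.* Put $\Delta y:=D\Delta x^k+E\Delta u^k$, $\Delta s:=\Delta y-\Delta x^k$ and $\varepsilon:=(-1)^k$. By Lemma 1(ii), $\Delta s=o(1)$ and

$$\alpha_k\Delta y=\binom11-\varepsilon\binom1{-1}+o(1),\qquad G(z^k)=\frac\varepsilon2\binom1{-1}+\frac14\binom11+o(1).$$

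So $f:=\Delta s-G(z^k)$ satisfies $\alpha_kf^T\Delta y=\frac12+o(1)>0$. The matrix

$$J_k:=I-\frac{\Delta y\Delta y^T}{\|\Delta y\|^2}+\frac{ff^T}{f^T\Delta y}$$

is positive definite and satisfies $J_k\Delta y=f$. Thus (6) holds if $F'(y^k)=J_k$.

For any $\eta_k>0$ there is a smooth $\theta_k:\Re^2\to[0,1]$ that equals $1$ near $y^k$, vanishes for $\|y-y^k\|\ge\eta_k$, and satisfies $\|y-y^k\|\,\|\nabla\theta_k(y)\|\le\eta_k$. One may take a cutoff function of $\ln\|y-y^k\|$ with a long transition interval. Define

$$F(y):=F^0(y)+\sum_{k\ge k_0}\theta_k(y)\big[J_k-(F^0)'(y^k)\big](y-y^k).$$

Choose the $\eta_k$ so small that the supports are disjoint, locally finite and avoid $(1/2,1/2)$, and that $\sup\|F-F^0\|<\eta$.

As $\eta_k\to0$, the values of $F'$ on the $k$th support approach, uniformly, the segment joining $J_k$ and $(F^0)'(y^k)$. This segment is a compact set of positive definite matrices. So $F'$ is positive definite everywhere if each $\eta_k$ is small enough.

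Then $F$ is strictly monotone, and $(1/2,1/2)$ is the unique solution and is regular. The Newton matrices are nonsingular by [13, Theorem 1(iii)]. Since $F(y^k)=F^0(y^k)$ and $F'(y^k)=J_k$, Algorithm 1 started at $x^{k_0}$ generates the prescribed sequence. □

## 7. Conclusions

The boundedness results of [13] cannot be extended to all monotone problems with a unique regular solution. They fail on an open set of two-variable linear programs, although the optimality system has only one unbounded coordinate and becomes a uniform $P$-function after adding any positive multiple of the identity. A global guarantee for monotone problems therefore requires a change in the method, such as the regularization in [12], and the nonmonotone line search is not enough. For affine monotone problems with one-sided bounds and a nonempty bounded solution set, no change is needed.

Our affine examples have at least two variables with two finite bounds and at least one free variable. We do not know whether an affine monotone problem with a nonempty bounded solution set can cause divergence when only one variable has two finite bounds, or when no variable is free.
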